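\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fblr}{\mathcal{F}_{\mathrm{blr}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\BReg}{\mathrm{BReg}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fbar}{\bar f}

\title{Thompson Sampling for Convex Ridge Bandits:\\ A Short Proof of $\tilde O(d^2\sqrt n)$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
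Li (2026) showed that Thompson sampling (TS) has Bayesian regret $\tilde O(d^{9/2}\sqrt n)$ on bounded Lipschitz ridge losses whose link is convex but need not be monotone. We give a short, self-contained proof of that theorem, for all priors and all fixed measurable selections of minimisers. The main change is to measure the errors in an uninformative configuration by the Euclidean norm of each row instead of entry by entry. In that norm, Hadamard's determinant inequality bounds the rank of a $0$-$1$ matrix whose rows lie within a \emph{constant} distance of a low-dimensional subspace, and the case analysis of the original proof disappears. The passage to regret uses only that a neighbourhood of a convex set is convex. The simpler argument also gives the better bound $\tilde O(d^2\sqrt n)$, which answers Li's question of whether the rate $\tilde O(d^{5/2}\sqrt n)$ known for monotone links holds for all convex links.
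\end{abstract}

\section{Introduction}

In a Bayesian convex bandit, an unknown convex loss $f:K\to[0,1]$ on a convex body $K\subset\R^d$ is drawn from a known prior $\xi$. A learner chooses $X_1,\dots,X_n\in K$ in turn, and after choosing $X_t$ sees a bit $Y_t$ whose conditional mean, given $f$, $X_t$ and the past, is $f(X_t)$. Thompson sampling (TS) takes $X_t$ to be a minimiser of a fresh draw from the posterior. Its performance is measured by
\[
\BReg_n(\TS,\xi)=\E\Big[\sum_{t=1}^n\big(f(X_t)-\min_Kf\big)\Big].
\]
Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS25} found that convexity alone does not make TS a good algorithm in high dimension. For ridge losses $f(x)=\ell(\ip{x}{\theta})$ with a convex monotone link $\ell$ they obtained regret $\tilde O(d^{5/2}\sqrt n)$, and they asked whether monotonicity could be dropped. Li~\cite{Li26} showed that it can, with regret $\tilde O(d^{9/2}\sqrt n)$. Our purpose is to simplify Li's proof, which is the only one we know of.

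\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A cardinality bound without cases (Theorem~\ref{thm:size}).} As in~\cite{Li26}, the heart of the matter is that few losses can be mutually uninformative. Li confines the projected minimisers to two thin bands, and then treats balanced rows with quadratic polynomials and unbalanced rows with a $0$-$1$ mask. The split arises because the rank bound for the mask tolerates only errors of order $1/d$. Our rank bound (Lemma~\ref{lem:round}) tolerates a constant error in each row, so one mask handles all rows.
\item \textbf{A direct passage to regret (Sections~\ref{sec:ir} and~\ref{sec:transfer}).} We prove the information-ratio bound as an inequality between finite sums, with arbitrary numbers in place of the values of the posterior mean. It can then be applied to any ridge approximations of the conditional means of the loss. Individual losses never have to be approximated measurably. The measurable choice of directions, the infimal convolutions, the randomised minimisers and the flattening step of~\cite[Section~7]{Li26} are therefore not needed.
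\item \textbf{A smaller exponent (Theorem~\ref{thm:main}).} The proof gives regret $\tilde O(d^2\sqrt n)$. The explicit bound implies~\cite[Theorem~3.1]{Li26} for all values of the parameters, and it improves the exponent for monotone links as well.
\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{Li26}, from which we keep two ideas: multiplying an affine evaluation matrix by a $0$-$1$ mask to get a matrix near the identity, and bounding the rank of the mask through the integrality of its minors. Matrices near the identity are well known to have large rank; see Alon~\cite{Alon09}. Drawing a tuple of losses and grouping it by gap and by mean value comes from~\cite{BLS25}. Labelling a loss by an approximate minimiser and direction, so that averaging preserves ridge structure, is an idea of Lattimore~\cite{Lattimore21} that is also used in~\cite{BLS25,Li26}. The comparison with chords in Lemma~\ref{lem:chord} is a two-sided form of the one in~\cite[Lemma~6]{Lattimore21}. The information-theoretic method is due to Russo and Van Roy~\cite{RVR16}; see Dong and Van Roy~\cite{DVR18} for its use with a quantised target. These citations give credit for ideas. The proof itself assumes only textbook facts, each stated where it is used.

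\section{Setting and notation}\label{sec:setting}

Let $d\ge1$, and let $K\subset\R^d$ be compact and convex, with non-empty interior, $0\in K$ and diameter $D$. The class $\Fblr$ consists of the $1$-Lipschitz functions $f:K\to[0,1]$ of the form $f(x)=\ell(\ip{x}{\theta})$, where $\ell:\R\to\R$ is convex and $\theta\in\R^d$.

\paragraph{Measurability and tie-breaking.}
A \emph{selection} assigns to each $f\in\Fblr$ a minimiser $x_f\in K$. We fix an arbitrary selection, and an arbitrary $\sigma$-algebra on $\Fblr$ that makes $f\mapsto x_f$ and all the maps $f\mapsto f(x)$ measurable. A prior is any probability measure on this $\sigma$-algebra. The uniform norm $\norm{\cdot}_\infty$ on $K$ can be computed on a countable dense set, so $f$ is a Borel random element of the separable space $C(K)$.

\paragraph{Thompson sampling.}
In round $t$, TS draws $f'$ from the law of $f$ given $X_1,Y_1,\dots,X_{t-1},Y_{t-1}$ and plays $X_t=x_{f'}$. Given this history, $f$ and $f'$ are independent and identically distributed.

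\paragraph{Centred links.}
A convex function $\ell:\R\to\R$ is a \emph{centred link} if $\ell\ge\ell(0)\ge0$ and $\ell(t)\to\infty$ as $|t|\to\infty$. For $z\in K$ and a unit vector $\theta$, put
\[
\cC(z,\theta)=\{x\mapsto\ell(\ip{x-z}{\theta}):\ \ell\text{ is a centred link}\}.
\]
This is a convex set of non-negative functions on $\R^d$, all minimised at $z$.

\paragraph{Notation.}
We use $\norm{\cdot}$ for the Euclidean norm, $\dist$ for distance in $\norm{\cdot}_\infty$, and $\log$ for the natural logarithm. We abbreviate
\[
h=d+1,\qquad s=\big\lceil3h\sqrt{\log(12h)}\,\big\rceil,\qquad L=\log\big(e+nd\max\{1,D\}\big).
\]

\section{Main results}\label{sec:results}

\begin{theorem}[Regret of TS on convex ridge losses]\label{thm:main}
For every prior $\xi$ on $\Fblr$, every fixed measurable selection and every $n\ge1$,
\[
\BReg_n(\TS,\xi)\le6+3200\,h^{3/2}\log^{3/4}(12h)\,\sqrt{dn}\,L.
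\]
\end{theorem}

Since $\log(12h)\le h^2$ for $h\ge2$, the right side is at most $6+3200\,h^3\sqrt{dn}\,L$. It is therefore always below the bound $7+73{,}728\sqrt3\,h^4\sqrt{dn}\,L$ of~\cite[Theorem~3.1]{Li26}. The theorem rests on two statements about finite families of functions.

\begin{definition}[Uninformative configurations]\label{def:uninf}
A \emph{cap} is a function $g(x)=\phi(\ip{x}{\theta})$ on $\R^d$, where $\phi:\R\to\R$ is concave and $\phi(t)\to-\infty$ as $|t|\to\infty$. Caps $g_1,\dots,g_N$ and points $x_1,\dots,x_N\in\R^d$ form an \emph{uninformative configuration} of size $N$ if, for every $i$,
\[
g_i(x_i)=1\qquad\text{and}\qquad\sum_{j\ne i}g_i(x_j)^2\le\frac14 .
\]
\end{definition}

\begin{theorem}[Cardinality bound]\label{thm:size}
The size of an uninformative configuration satisfies $N<9h^2\log(12h)\le s^2$.
\end{theorem}

\begin{theorem}[Information ratio]\label{thm:ir}
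Let $J\ge1$ be an integer and $\beta=1280\,s^3J$. Let $(p_i)$ be a finite probability vector, and for each $i$ let $f_i\in\cC(z_i,\theta_i)$ and $y_i\le1$. Then
\[
\sum_ip_i\big(y_i-f_i(z_i)\big)\le2^{-J}+\Big(\beta\sum_{i,j}p_ip_j\big(f_i(z_j)-y_j\big)^2\Big)^{1/2}.
\]
\end{theorem}

\subsection{Proof overview}

\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{Chords (Section~\ref{sec:structure}).} On each side of $x_i$, the cap $g_i$ dominates an affine function in absolute value.
\item \emph{One mask (Section~\ref{sec:size}).} The $0$-$1$ matrix recording the sides has rank $O(d\log d)$. Multiplying it entrywise by affine functions gives a matrix near the identity, so $N=O(d^2\log d)$.
\item \emph{Sampling (Section~\ref{sec:ir}).} If Theorem~\ref{thm:ir} failed, some sample of $O(s^3J)$ indices would contain an uninformative configuration of size $s^2$. Hence $\beta=\tilde O(d^3)$.
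\item \emph{Transfer (Section~\ref{sec:transfer}).} Given a label of entropy $O(dL)$, the mean of the loss is nearly a ridge function. The regret is then of order $\sqrt{\beta ndL}=\tilde O(d^2\sqrt n)$.
\end{enumerate}

\section{Structure of ridge functions}\label{sec:structure}

\begin{lemma}[Ridge representation; after {\cite[Fact~1]{Lattimore21} and \cite[Lemma~4.1]{Li26}}]\label{lem:rep}
Each $f\in\Fblr$ can be written on $K$ as $f(x)=\ell(\ip{x-x_f}{\theta})$, with $\norm\theta=1$ and $\ell$ a $1$-Lipschitz centred link.
\end{lemma}
One continues the given link linearly outside the projection of $K$; Appendix~\ref{app:a} has the details.

\begin{lemma}[Two chords]\label{lem:chord}
Let $g$ be a cap with $g(x_0)=1$. There is an affine $u:\R^d\to\R$ with $\lambda:=u(x_0)\in[1/2,1)$ such that
\[
|g(x)|\ge\frac{|u(x)|}{\lambda}\quad\text{if }u(x)\le\lambda,\qquad\quad
|g(x)|\ge\frac{|1-u(x)|}{1-\lambda}\quad\text{if }u(x)\ge\lambda .
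\]
\end{lemma}
\begin{proof}
The profile $\phi$ has a zero on each side of $\ip{x_0}{\theta}$. Change its variable affinely so that the nearer zero is at $1$ and the other is at $0$. Then $g=\psi\circ u$, with $u$ affine, $\psi$ concave, $\psi(0)=\psi(1)=0$, $\psi(\lambda)=1$ and $\lambda\in[1/2,1)$. Concavity gives $\psi(t)\ge t/\lambda\ge0$ on $[0,\lambda]$ and $\psi(t)\le t/\lambda<0$ for $t<0$, which is the first inequality. The chord through $(\lambda,1)$ and $(1,0)$ gives the second in the same way.
\end{proof}

\section{The cardinality bound}\label{sec:size}

\subsection{A linear-algebra tool}

\begin{lemma}[Rounding with a constant error in each row]\label{lem:round}
If every row of a $0$-$1$ matrix $H$ is within Euclidean distance $1/\sqrt2$ of a subspace $V$ of dimension at most $h$, then $\rank H\le\frac{32}5h\log(12h)$.
\end{lemma}
\begin{proof}
Let $m=\rank H\ge1$. Passing to a submatrix, and deleting the same coordinates from $V$, we may assume that $H$ is $m\times m$ and invertible. Let $T$ be the symmetric matrix that multiplies $V$ by $1/\sqrt{4m}$ and fixes $V^\perp$. The rows of $H$ have squared norm at most $m$, so those of $HT$ have squared norm at most $\frac14+\frac12$. Now $\det H$ is a non-zero integer, and by Hadamard's inequality $|\det(HT)|$ is at most the product of the row norms. Hence
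\[
(4m)^{-h}\le\det(HT)^2\le(3/4)^m .
\]
Take logarithms and use $\log x\le x-1$ at $x=m/(8h)$, together with $32/e<12$:
\[
m\log\tfrac43\le h\log(4m)\le h\log(12h)+m/8 .
\]
The claim follows because $\log\frac43>\frac9{32}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

Let $V\subset\R^N$ be the space of vectors $(u(x_j))_{j\le N}$ with $u$ affine, so that $\dim V\le h$. Take $u_i$ and $\lambda_i$ from Lemma~\ref{lem:chord} applied to $g_i$ and $x_i$, and define
\[
H_{ij}=\mathbf 1\{u_i(x_j)\ge\lambda_i\},\qquad M_{ij}=H_{ij}\,\frac{1-u_i(x_j)}{1-\lambda_i}.
\]
On the diagonal, $|H_{ii}-u_i(x_i)|=1-\lambda_i\le\frac12$ and $M_{ii}=1$. Off the diagonal, Lemma~\ref{lem:chord} gives
\[
|H_{ij}-u_i(x_j)|\le|g_i(x_j)|\qquad\text{and}\qquad|M_{ij}|\le|g_i(x_j)| .
\]
Thus row $i$ of $H$ is within distance $(\frac14+\frac14)^{1/2}$ of $V$, and row $i$ of $M$ is within distance $\frac12$ of the standard basis vector $\mathbf e_i$.

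Let $U$ be the span of all entrywise products of a row of $H$ with a vector of $V$. By bilinearity, $\dim U\le h\rank H$. The rows of $M$ lie in $U$, so the orthogonal projection $P$ onto $U$ satisfies $\norm{P\mathbf e_i}^2\ge\frac34$ for all $i$. With Lemma~\ref{lem:round},
\[
\tfrac34N\le\sum_i\norm{P\mathbf e_i}^2=\tr P=\dim U\le h\rank H\le\tfrac{32}5h^2\log(12h).
\]
Since $\frac43\cdot\frac{32}5<9$, the theorem follows. \qed

\section{From the cardinality bound to the information ratio}\label{sec:ir}

\begin{proof}[Proof of Theorem~\ref{thm:ir}]
Write
\[
r_i=y_i-f_i(z_i)\le1,\qquad E_{ij}=f_i(z_j)-y_j,\qquad I=\sum_{i,j}p_ip_jE_{ij}^2 .
\]
Let $S=\{i:r_i>2^{-J}\}$, $W=\sum_{i\in S}p_ir_i$ and $k=10s^3J$. Since $\sum_ip_ir_i\le2^{-J}+W$ and $\beta=128k$, it is enough to prove $W^2\le128kI$. Suppose that $W^2>128kI$.

Draw $2k$ indices independently from $S$, choosing $i$ with probability $p_ir_i/W$. We refer to the draws by their positions $a,b\in\{1,\dots,2k\}$, and write $r_a$, $E_{ab}$, and so on for the quantities attached to the drawn indices. For every position $a$,
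\[
\Lambda_a:=\sum_{b\ne a}\frac{E_{ab}^2}{r_ar_b}\qquad\text{satisfies}\qquad\E\Lambda_a\le\frac{2kI}{W^2}<\frac1{64}.
\]
By Markov's inequality $\PP(\Lambda_a\le\frac1{32})\ge\frac12$, so we can fix an outcome in which at least $k$ positions have $\Lambda_a\le\frac1{32}$. The interval $(2^{-J},1]$ is a union of $J$ intervals of the form $(\varepsilon,2\varepsilon]$, and one of them contains $r_a$ for at least $10s^3$ of these positions. Let $A$ be the set of such positions. As $r_b\le2r_a$ for $a,b\in A$,
\begin{equation}\label{eq:row}
\sum_{b\in A\setminus\{a\}}E_{ab}^2\le2r_a^2\Lambda_a\le\frac{r_a^2}{16}\qquad(a\in A).
\end{equation}
Because $z_a$ minimises $f_a$, distinct $a,b\in A$ satisfy
\[
y_a-y_b=r_a+f_a(z_a)-y_b\le r_a+E_{ab}\le\tfrac54r_a\le\tfrac52\varepsilon .
\]
The values $y_a$, $a\in A$, therefore lie in an interval of length $5\varepsilon/2$. Cutting it into $10s$ equal parts yields a set $B\subset A$ of exactly $s^2$ positions on which $|y_a-y_b|\le\varepsilon/(4s)$.

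For $a\in B$, the function $g_a=(y_a-f_a)/r_a$ is a cap with $g_a(z_a)=1$ and $g_a(z_b)=(y_a-y_b-E_{ab})/r_a$. The triangle inequality and~\eqref{eq:row} give
\[
\Big(\sum_{b\in B\setminus\{a\}}g_a(z_b)^2\Big)^{1/2}\le s\cdot\frac{\varepsilon}{4s\,r_a}+\frac14\le\frac12 .
\]
This is an uninformative configuration of size $s^2$, contrary to Theorem~\ref{thm:size}.
\end{proof}

\section{From the information ratio to regret}\label{sec:transfer}

\begin{lemma}[Labels]\label{lem:cover}
For every $\rho>0$ there are $q\le(1+2D/\rho)^{2d}$ sets $\cC_i=\cC(z_i,\theta_i)$ and a measurable map $\kappa:\Fblr\to\{1,\dots,q\}$ such that $\kappa(f)=i$ implies
\begin{equation}\label{eq:label}
\norm{x_f-z_i}\le\rho\qquad\text{and}\qquad\dist(f,\cC_i)\le2\rho .
\end{equation}
\end{lemma}
\begin{proof}
By comparing volumes, any subset of a ball of radius $R$ in $\R^d$ contains an $\eta$-net of at most $(1+2R/\eta)^d$ points. Let $(z_i,\theta_i)$ run through the product of such a $\rho$-net of $K$ and such a $(\rho/D)$-net of the unit sphere. Given $f$, take $\ell$ and $\theta$ from Lemma~\ref{lem:rep}, and choose $i$ with $\norm{x_f-z_i}\le\rho$ and $\norm{\theta-\theta_i}\le\rho/D$. For $x\in K$,
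\[
|\ell(\ip{x-z_i}{\theta_i})-f(x)|\le|\ip{x-z_i}{\theta_i-\theta}|+|\ip{x_f-z_i}{\theta}|\le2\rho .
\]
So some $i$ satisfies~\eqref{eq:label}; let $\kappa(f)$ be the least one. This map is measurable because $f\mapsto x_f$ is measurable and $\dist(\cdot,\cC_i)$ is continuous on $C(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\rho>0$ and an integer $J\ge1$, and take $\beta$ from Theorem~\ref{thm:ir} and the labels from Lemma~\ref{lem:cover}. Consider round $t$. Up to~\eqref{eq:step}, all probabilities and expectations are conditional on the history before that round. Let $f'$ be the draw of TS, so that $X_t=x_{f'}$, and write $\kappa=\kappa(f)$ and $\kappa'=\kappa(f')$. Ignoring labels of probability zero, set
\[
p_i=\PP(\kappa=i),\qquad F_i=\E[f\mid\kappa=i],\qquad\fbar=\E f,\qquad y_i=\fbar(z_i).
\]
The functions $F_i$ and $\fbar$ are $1$-Lipschitz with values in $[0,1]$. Since $\cC_i$ is convex, the set $\{g\in C(K):\dist(g,\cC_i)\le2\rho\}$ is closed and convex. Such a set contains the mean of any bounded random element with values in it, so it contains $F_i$. Choose any $f_i\in\cC_i$ with $\norm{f_i-F_i}_\infty\le3\rho$.

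We compare the two sides of Theorem~\ref{thm:ir} with regret and information. The action $X_t$ is independent of $f$ and has the law of $x_f$, and $\norm{x_f-z_\kappa}\le\rho$. The expected regret of the round is therefore
\[
\Delta_t=\E[\fbar(x_f)-f(x_f)]\le\E[\fbar(z_\kappa)-f(z_\kappa)]+2\rho\le\sum_ip_i\big(y_i-f_i(z_i)\big)+5\rho .
\]
The labels $\kappa,\kappa'$ are independent with law $(p_i)$, and $\norm{X_t-z_{\kappa'}}\le\rho$, so
\[
\Big(\sum_{i,j}p_ip_j\big(f_i(z_j)-y_j\big)^2\Big)^{1/2}=\norm{f_\kappa(z_{\kappa'})-\fbar(z_{\kappa'})}_{L^2}\le\norm{F_\kappa(X_t)-\fbar(X_t)}_{L^2}+5\rho .
\]
Here $F_\kappa(X_t)=\E[Y_t\mid X_t,\kappa]$ and $\fbar(X_t)=\E[Y_t\mid X_t]$. By Pinsker's inequality, the relative entropy between Bernoulli laws with means $\mu$ and $\mu'$ is at least $2(\mu-\mu')^2$. Hence $\norm{F_\kappa(X_t)-\fbar(X_t)}_{L^2}^2\le\mathsf I_t/2$, where $\mathsf I_t$ is the mutual information between $\kappa$ and $(X_t,Y_t)$ under the conditional law. Theorem~\ref{thm:ir} now gives
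\begin{equation}\label{eq:step}
\Delta_t\le2^{-J}+5\rho(1+\sqrt\beta)+\sqrt{\beta\,\mathsf I_t/2}.
\end{equation}
The $f_i$ do not appear in~\eqref{eq:step}, so they need not depend measurably on the history.

The label $\kappa(f)$ is the same in all rounds. By the chain rule, $\E\sum_t\mathsf I_t$ is its mutual information with the whole history, which is at most $\log q\le2d\log(1+2D/\rho)$. Summing~\eqref{eq:step} and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:total}
\BReg_n(\TS,\xi)\le n2^{-J}+5n\rho(1+\sqrt\beta)+\sqrt{\beta nd\log(1+2D/\rho)} .
\end{equation}
The choice $\rho=1/n$, $J=\lceil2L\rceil$ gives the stated bound; Appendix~\ref{app:b} checks the constants.
\end{proof}

\section{Discussion}\label{sec:discussion}

The Euclidean norm in Definition~\ref{def:uninf} serves two purposes. First, the diagonal error $1-\lambda_i$ of the mask can be as large as $1/2$, but it occurs only once in each row. It is far too large for the entrywise tolerance of~\cite[Lemma~5.3]{Li26}, and harmless in Lemma~\ref{lem:round}. Second, the information term is itself a sum of squares, so there is no need to count informative pairs. The smaller exponent comes from these two savings.

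The truncated-simplex family of~\cite[Proposition~3.5]{Li26}, with each loss subtracted from the common comparison value and divided by the gap, satisfies Definition~\ref{def:uninf} with $N=d(d+1)$. Theorem~\ref{thm:size} is thus sharp up to its logarithm. Our $\beta$ contains a further factor $s$, spent on making the values $y_a$ nearly equal. We do not know whether that factor is necessary, and we make no claim that $d^2$ is the true order of the regret. As in~\cite{Li26}, the guarantee is Bayesian and concerns exact posterior sampling with a selection fixed before play begins.

\appendix

\section{Proof for Section~\ref{sec:structure}}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Rescaling and shifting the argument of the link, we can write $f(x)=\ell_0(\ip{x-x_f}{\theta})$ with $\ell_0:\R\to\R$ convex and $\norm\theta=1$. (If the given direction is zero, use a constant link and any unit vector.) Let $[a,b]\ni0$ be the range of $\ip{x-x_f}{\theta}$ on $K$. Each $t\in(a,b)$ is attained at an interior point $x$ of $K$, and $\ell_0(t+\tau)=f(x+\tau\theta)$ for small $|\tau|$. So the one-sided derivatives of $\ell_0$ on $(a,b)$ lie in $[-1,1]$. Let $\ell$ be the continuous function that equals $\ell_0$ on $[a,b]$, has slope $-1$ to the left of $a$, and has slope $1$ to the right of $b$. It is convex and $1$-Lipschitz, tends to infinity in both directions, and has minimum $\ell(0)=f(x_f)\ge0$.
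\end{proof}

\section{Constants for Section~\ref{sec:transfer}}\label{app:b}

Take $\rho=1/n$ and $J=\lceil2L\rceil$ in~\eqref{eq:total}. Since $L\ge\max\{1,\log n\}$, we have $J\le3L$ and $2^{-J}\le e^{-L}\le1/n$. Also $\log(1+2nD)\le2\log(e+nD)\le2L$, and $\sqrt\beta\le\sqrt{3840\,s^3L}\le62\,s^{3/2}\sqrt L$. Using $ndL\ge1$,
\[
\BReg_n(\TS,\xi)\le6+(5+\sqrt2)\sqrt{\beta ndL}\le6+400\,s^{3/2}\sqrt{dn}\,L .
\]
Finally $s\le4h\sqrt{\log(12h)}$, so $400\,s^{3/2}\le3200\,h^{3/2}\log^{3/4}(12h)$.

\end{document}
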